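# Lower Bounds for Learning to Defer with Experts Trained on the Same Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning bound of Mao, Mohri and Zhong (2023) for deferral with multiple experts assumes that the experts are fixed before the sample is drawn. In their experiments, the experts are themselves fitted to the training data. We determine how far the bound can be extended to this scenario.

Suppose that replacing one of $m$ training points changes a prediction of any given expert with probability at most $\beta$. For $n_e$ experts and $2^d$ hypotheses, we prove that the minimax estimation error of the deferral loss is

$$\Theta\Big(\min\Big\{1,\sqrt{d\,(1/m+n_e\beta)}\Big\}\Big).$$

Thus, even at $\beta=1/m$, reusing the sample multiplies the worst-case error of every learner by a factor of order $\sqrt{n_e}$, until that error is constant. For uniformly $\gamma$-stable experts, the price of reuse is $\gamma\sqrt d$, up to logarithms in $m$ and $n_e$. The optimal tail bounds for stable algorithms give only $\gamma d$. We extend the surrogate learning bound accordingly and show that its new term is necessary even when the minimizability gap is negligible.

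## 1. Introduction

A small model can often be improved by passing difficult inputs to larger models. These experts must be trained too, and it is tempting to use one labeled sample both to train them and to learn when to call them. The deferral rule then sees each expert only on points that the expert has already seen.

Learning to defer was formulated by Madras et al. (2018). Consistent surrogate losses were given by Mozannar and Sontag (2020) for one expert and by Verma et al. (2023) for several. Mao et al. (2023) proved $\mathcal H$-consistency bounds for a general family of surrogates and derived a finite-sample bound. That bound deteriorates with the number of experts, a trade-off that they discuss. Later work gives consistency constants that do not depend on that number (Montreuil et al., 2026).

These guarantees treat the experts as fixed. Yet Appendix B of Mao et al. (2023) describes experts fitted to the training sets of the benchmarks on which the deferral model is learned. Some assumption is needed to cover this protocol, since an expert that memorizes the sample looks perfect on it. The natural assumption is *stability* (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002), under which each expert's training error is close to its test error. However, a deferral rule also selects *where* each expert is used. How much overfitting can this selection extract from stable experts?

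**Our contributions.** We first bound the effect of reuse by the product of the experts' stability and the square root of the information that the deferral rule carries about the sample (Section 3). For zero-one costs, we give a matching lower bound for all learners. For learners that return a member of the hypothesis set, it holds even when the training algorithm of the experts is known (Section 4). For uniformly stable experts, we determine the rate up to logarithmic factors (Section 5). Finally, we extend the learning bound of Mao et al. and prove that the additional term cannot be removed (Section 6).

Appendix A discusses the closest earlier results and the origins of our techniques.

## 2. Preliminaries

**Deferral.** Let $\mathcal Y=[n]$ and $\mathcal Z=\mathcal X\times\mathcal Y$. A hypothesis $h$ assigns $n+n_e$ scores to each input. Its decision $\mathsf h(x)$ is the first index with the largest score, and index $n+j$ means deferral to expert $j$.

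A *training algorithm* maps a sample $S=(z_1,\dots,z_m)\sim\mathcal D^m$ to experts with costs $c^S=(c^S_1,\dots,c^S_{n_e})\colon\mathcal Z\to[0,1]^{n_e}$. For $z=(x,y)$ and a multi-class loss $\ell$, the deferral loss and its surrogate are

$$\mathsf L_{\rm def}(h,z)=1_{\mathsf h(x)\ne y}1_{\mathsf h(x)\in[n]}+\sum_{j}c^S_j(z)\,1_{\mathsf h(x)=n+j},$$

$$\mathsf L(h,z)=\ell(h,x,y)+\sum_j\big(1-c_j^S(z)\big)\,\ell(h,x,n+j).$$

For any loss $\mathsf L$, let $\mathcal E_{\mathsf L}(h)$ be its expectation on a fresh point, with $S$ held fixed. Let $\mathcal E^*_{\mathsf L}(\mathcal H)$ be the infimum over $\mathcal H$. The minimizability gap is

$$\mathcal M_{\mathsf L}(\mathcal H)=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x\inf_{h\in\mathcal H}\mathbb E_{y|x}\mathsf L(h,z)\ge0.$$

We study the estimation error

$$\operatorname{Est}(h)=\mathcal E_{\mathsf L_{\rm def}}(h)-\mathcal E^*_{\mathsf L_{\rm def}}(\mathcal H).$$

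Both terms use the same trained experts. A *learner* receives $S$ and the trained experts, including their entire cost functions. It may be randomized and, unless stated otherwise, may return a hypothesis outside $\mathcal H$. We assume the usual measurability conditions, and $\log$ is the natural logarithm.

**Guarantees for fixed experts.** Let $\Gamma$ be concave and non-decreasing with $\Gamma(0)=0$. The loss $\ell$ *admits an $\mathcal H$-consistency bound with $\Gamma$* if, for every distribution on $\mathcal X\times[n+n_e]$ and every $h\in\mathcal H$,

$$\mathcal E_{\ell_{0\text{-}1}}(h)-\mathcal E^*_{\ell_{0\text{-}1}}(\mathcal H)+\mathcal M_{\ell_{0\text{-}1}}(\mathcal H)\le\Gamma\big(\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)\big).$$

Under this assumption, Theorem 1 of Mao et al. (2023) implies, for any costs in $[0,1]$ and any $h\in\mathcal H$,

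$$\operatorname{Est}(h)\le(n_e+1)\,\Gamma\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)\big).\tag{1}$$

Suppose also that the costs do not depend on $S$ and that $0\le\mathsf L\le B_{\mathsf L}$. Their learning bound for the empirical surrogate minimizer $\widehat h_S$ then gives, with probability at least $1-\delta$,

$$\operatorname{Est}(\widehat h_S)\le(n_e+1)\,\Gamma\Big(4\mathfrak R_m^{\mathsf L}(\mathcal H)+2B_{\mathsf L}\sqrt{\tfrac{\log(2/\delta)}{2m}}+\mathcal M_{\mathsf L}(\mathcal H)\Big).\tag{2}$$

Here $\mathfrak R_m^{\mathsf L}(\mathcal H)$ is the Rademacher complexity of the surrogate loss class.

**Stability.** Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. The first two conditions below are required for every $i$, both for a fresh point $z=(x,y)$ and for $z=z_i$.

- The algorithm is *$\sigma$-stable in mean square* under $\mathcal D$ if $\mathbb E\|c^S(z)-c^{S^i}(z)\|_2^2\le\sigma^2$.
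- For zero-one costs $c_j^S(z)=1_{\mathsf g^S_j(x)\ne y}$, it is *$\beta$-stable* under $\mathcal D$ if $\mathbb P[\mathsf g_j^S(x)\ne\mathsf g_j^{S^i}(x)]\le\beta$ for each expert $j$.
- It is *uniformly $\gamma$-stable* if $\|c^S(z)-c^{S'}(z)\|_\infty\le\gamma$ for all $z$ and all samples $S,S'$ that differ in one point.

The second condition implies the first with $\sigma^2=n_e\beta$. The third implies it with $\sigma^2=n_e\gamma^2$.

## 3. General bounds on the effect of reuse

Both losses are affine in the costs. Write $c^S=\bar c+\tilde c^S$, where $\bar c(z)=\mathbb E_S[c^S(z)]$. The part of a loss that involves $\bar c$ does not depend on the sample, so the usual analysis applies to it. The remaining part contributes a generalization gap of the form

$$\Xi(w)=\mathbb E_z\langle\phi(w,z),\tilde c^S(z)\rangle-\frac1m\sum_{i=1}^m\langle\phi(w,z_i),\tilde c^S(z_i)\rangle,$$

where $w$ indexes hypotheses and $\phi$ is a fixed function with values in $\mathbb R^{n_e}$. For $m\ge2$, put $\kappa=\lceil\log_2m\rceil\log(2en_e)$.

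**Theorem 1 (Information and stability).** *Let $W$ be a finite-valued, possibly randomized, function of $S$, and let $I(W;S)$ be their mutual information.*

*(a) If $\|\phi\|_2\le B$ everywhere and the algorithm is $\sigma$-stable in mean square, then*

$$|\mathbb E\,\Xi(W)|\le B\sigma\big(2+\sqrt{2I(W;S)}\big).$$

*(b) If $\|\phi\|_1\le B$ everywhere and the algorithm is uniformly $\gamma$-stable, then*

$$|\mathbb E\,\Xi(W)|\le B\gamma\big(2+\sqrt{2\kappa\, I(W;S)}\big).$$

The proof is in Appendix B. It expands the costs and the choice of $W$ into interactions among the sample points. Stability bounds the squared size of the former, with weight $k$ on interactions of order $k$. Information bounds that of the latter, with weight $1/(k+1)$. The weights cancel in the Cauchy–Schwarz inequality.

**Corollary 2.** *Let $|\mathcal H|\le2^d$ with $d\ge1$, and let $\widehat h$ minimize the empirical deferral loss over $\mathcal H$. If the algorithm is $\sigma$-stable in mean square, then*

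$$\mathbb E\operatorname{Est}(\widehat h)\le7\sqrt{d\,(1/m+\sigma^2)}.$$

*Under uniform $\gamma$-stability, this holds with $\sigma^2=\min\{n_e,\kappa\}\gamma^2$.*

The first bound is logarithmic in $|\mathcal H|$ although it assumes only second moments. The deferral rule itself may be arbitrarily unstable.

## 4. Minimax bounds for zero-one costs

Zero-one costs are the first type used in the experiments of Mao et al. For them, Corollary 2 is optimal in all its parameters.

**Theorem 3 (Minimax rate).** *There is a universal constant $c_0>0$ such that the following holds for all integers $m,d,n_e\ge1$ and all $\beta\ge0$.*

*(a) For every $\mathcal H$ with $|\mathcal H|\le2^d$ and every $\beta$-stable algorithm, empirical minimization of the deferral loss satisfies*

$$\mathbb E\operatorname{Est}(\widehat h)\le7\sqrt{d\,(1/m+n_e\beta)}.$$

*(b) There is a set $\mathcal H$ of at most $2^d$ linear hypotheses, with $n=2$, such that for every learner, some distribution and some $\beta$-stable algorithm give*

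$$\mathbb E\operatorname{Est}(\widehat h)\ge c_0\min\Big\{1,\sqrt{d\,(1/m+n_e\beta)}\Big\}.\tag{3}$$

Part (a) follows from Corollary 2. Part (b) is proved in Appendix D.2. It builds two scenarios with the same joint law of the sample and the trained experts. In one, the regions where an expert looks correct are those where it is correct. In the other, they are those where it is wrong. Leave-one-out costs equal in-sample costs in this construction, so supplying them does not help the learner.

For fixed experts, the minimax rate is $\min\{1,\sqrt{d/m}\}$, whatever their number. When $d=o(m)$, this rate survives reuse if and only if $n_e\beta=O(1/m)$. Beyond that threshold, no surrogate loss or regularizer removes the dependency on the number of experts.

One might hope to avoid (3) by inspecting the training algorithm or rerunning it on subsamples. Stability alone does not make this possible.

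**Theorem 4 (Known training algorithm).** *For all $m,d,n_e,\beta$ as above, there are a set $\mathcal H$ with $|\mathcal H|\le2^d$ and a single deterministic training algorithm with the following property. For every learner with outputs in $\mathcal H$, there is a distribution under which the algorithm is $\beta$-stable and (3) holds.*

The proof is in Appendix D.3.

## 5. Benefits and limits of uniform stability

Under uniform stability, Corollary 2 depends only logarithmically on the number of experts. It also improves the dependency on $\mathcal H$ given by existing bounds.

For a fixed $h$, the deferral loss is uniformly $\gamma$-stable. With probability $1-\delta$, its generalization gap is $O(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/m})$ (Nguyen-Cung and Nguyen, 2026), and this tail is optimal (Dewasurendra, 2026). A union bound therefore gives a reuse term $\gamma d$. Corollary 2 replaces it with $\gamma\sqrt{d\min\{n_e,\kappa\}}$. The exponent of $d$ cannot be lowered further.

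**Theorem 5 (Lower bound under uniform stability).** *Let $8\le d\le m$ and $\gamma\ge m^{-1/2}$, and put*

$$\lambda=\frac1{840}\min\Big\{1,\frac{\gamma\sqrt d}{\log_2m}\Big\}.$$

*With two classes and one expert, there is a set $\mathcal H$ with $|\mathcal H|\le2^d$ such that for every learner, some distribution and some uniformly $\gamma$-stable algorithm give $\mathbb E\operatorname{Est}(\widehat h)\ge\lambda$. The cost is the error probability of a randomized classifier.*

The proof is in Appendix D.4. The expert memorizes the sample and multiplies its output by a periodic mask, which makes the product stable. The mask has a $d$-bit description, so a deferral rule can undo it. Duplicating the expert extends the result to every $n_e$.

| Experts | Upper bound | Lower bound |
|---|---|---|
| Fixed (classical) | $\sqrt{d/m}$ | $\sqrt{d/m}$ |
| $\beta$-stable, zero-one costs | $\sqrt{d/m}+\sqrt{d\,n_e\beta}$ | $\sqrt{d/m}+\sqrt{d\,n_e\beta}$ |
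| Uniformly $\gamma$-stable | $\sqrt{d/m}+\gamma\sqrt{d\min\{n_e,\kappa\}}$ | $\sqrt{d/m}+\gamma\sqrt d/\log m$ |

*Table 1: Minimax estimation error for $2^d$ hypotheses, $d\ge8$, up to universal constants and truncation at one.*

## 6. Learning bounds

We now return to the empirical surrogate minimizer $\widehat h_S$ and allow $\mathcal H$ to be infinite. Let $\bar{\mathsf L}$ be the surrogate with costs $\bar c$. Fix $h_0\in\mathcal H$ and define

$$\phi(h,z)=\big(\ell(h,x,n+j)-\ell(h_0,x,n+j)\big)_{j\in[n_e]},\qquad B=\sup_{h,z}\|\phi(h,z)\|_2.\tag{4}$$

Let $N_\epsilon$ be the least size of a subset of $\mathcal H$ that is an $\epsilon$-cover for the distance $\sup_z\|\phi(h,z)-\phi(h',z)\|_1$.

**Theorem 6 (Learning bound with reuse).** *Suppose that $\ell$ is bounded and admits an $\mathcal H$-consistency bound with $\Gamma$. If the algorithm is $\sigma$-stable in mean square, then for every $\epsilon\ge0$ with $N_\epsilon<\infty$,*

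$$\mathbb E\operatorname{Est}(\widehat h_S)\le(n_e+1)\,\Gamma\Big(4\mathfrak R_m^{\bar{\mathsf L}}(\mathcal H)+2B\sigma\big(2+\sqrt{2\log N_\epsilon}\big)+4\epsilon+\mathbb E\,\mathcal M_{\mathsf L}(\mathcal H)\Big).$$

The proof is in Appendix C. Our earlier lower bounds leave open the possibility that the minimizability gap already accounts for reuse. The next theorem excludes it. It uses the mean absolute error loss $\ell_{\rm mae}(h,x,y)=1-\operatorname{softmax}(h(x,\cdot))_y$, one of the examples of Mao et al.

**Theorem 7 (The reuse term is necessary).** *Let $d,m,\gamma,\lambda$ be as in Theorem 5, with two classes, one expert and $\ell=\ell_{\rm mae}$. There is a set $\mathcal H$ such that:*

1. *$\ell$ admits an $\mathcal H$-consistency bound with $\Gamma(t)=3t$.*
2. *For every fixed cost function, $0\le\mathsf L\le2$ and $\mathfrak R^{\mathsf L}_m(\mathcal H)\le\sqrt{2d/m}$. Moreover, $B\le1$ and $N_\epsilon\le2^d\lceil1/\epsilon\rceil^2$ for $\epsilon>0$.*
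3. *For every learner with outputs in $\mathcal H$, some distribution and some uniformly $\gamma$-stable algorithm give $\mathbb E\operatorname{Est}(\widehat h)\ge\lambda$, while $\mathcal M_{\mathsf L}(\mathcal H)\le m^{-4}$ almost surely.*

The proof is in Appendix D.5. On this example, the bound of Theorem 6 with $\epsilon=m^{-1/2}$ is $O(\gamma\sqrt{d+\log m})$, which is optimal up to logarithmic factors.

For a concrete case, take $d=\lceil m/\log_2^2m\rceil$ and $\gamma=\log_2^2m/\sqrt m$. With $\delta=1/m$, the right-hand side of (2) tends to zero, but the expected estimation error stays at least $1/840$. Thus (2) cannot be extended even to experts whose uniform stability is within logarithms of $m^{-1/2}$.

## 7. Conclusion

We determined the price of training experts and a deferral rule on one sample. It is of order $\sqrt{d\,n_e\beta}$ for zero-one costs, and $\gamma\sqrt d$ up to logarithms for uniformly stable costs. The exact logarithmic factors in the second case remain open, and our upper bounds are in expectation.

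The lower bounds are worst-case statements and make no claim about the networks used by Mao et al. Holding out data avoids them, at the cost of training the experts on fewer points.

## Appendix A. Related work

Recent work on multiple experts addresses realizable consistency (Mao et al., 2025), underfitting (Liu et al., 2026) and consistency constants (Montreuil et al., 2026). The harmful effects of additional experts found there belong to particular surrogates. The effect in Theorem 3 applies to every learner.

The closest general framework is that of Foster et al. (2019) for stable data-dependent hypothesis sets. Their stability bounds involve either a diameter of the hypothesis set, which can be constant here, or a data-dependent Rademacher complexity together with a deviation term of order $\gamma\sqrt m$. Arsov et al. (2019) study the stability of stacked models. Chen et al. (2022) show that mean-square stability of order $o(m^{-1/2})$ removes the need for sample splitting when the second stage has fixed dimension. Theorem 1 gives the dependency on the complexity of the second stage, which a union bound over second-moment estimates would make polynomial in $|\mathcal H|$.

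Several ingredients of our proofs are borrowed.

- Mutual information bounds for a fixed loss are due to Russo and Zou (2016) and Xu and Raginsky (2017).
- The orthogonal decomposition is that of Hoeffding and of Efron and Stein (1981). Its random-order weights are the Shapley weights in Owen (2014).
- The resampling step and the dyadic telescoping follow Feldman and Vondrák (2019) and Bousquet et al. (2020).
- Parity rules are a familiar way to defeat leave-one-out estimates; see Kearns and Ron (1999) for lower bounds on such estimates.
- Appendix D.4 uses the polynomial designs of Nisan and Wigderson (1994).
- Appendix D.3 uses additive secret sharing over subsets, in the spirit of Ito et al. (1987) and Beimel et al. (2016).

## Appendix B. Proof of the general bound (Theorem 1)

### B.1 Reduction to a correlation

Let $S_{-i}$ be the sample without $z_i$, and put $b_i(z)=\mathbb E_{z_i'}[\tilde c^{S^i}(z)]$. This function depends on the sample only through $S_{-i}$, and

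$$\tilde c^S(z)-b_i(z)=\mathbb E_{z'_i}\big[c^S(z)-c^{S^i}(z)\big].$$

Write $\Xi(W)$ as an average over $i$. In the $i$th term, replace $\tilde c^S$ by $b_i$, both at the fresh point and at $z_i$. By stability, the expectation changes by at most $2B\sigma$ in case (a) and $2B\gamma$ in case (b). Define

$$F_i=b_i(z_i),\qquad G_i=\sum_w\big(\mathbb P[W=w\mid S]-\mathbb P[W=w\mid S_{-i}]\big)\phi(w,z_i).$$

The fresh point $z$ is independent of $(S,W)$, and $(S_{-i},z)$ has the same law as $(S_{-i},z_i)$. Hence

$$\mathbb E\langle\phi(W,z_i),b_i(z_i)\rangle-\mathbb E\langle\phi(W,z),b_i(z)\rangle=\mathbb E\langle G_i,F_i\rangle.$$

It remains to bound $\frac1m\sum_i|\mathbb E\langle G_i,F_i\rangle|$. Note that $\mathbb E[F_i\mid z_i]=0$, because $S^i$ is independent of $z_i$ and has law $\mathcal D^m$.

### B.2 The information budget

Let $\|\cdot\|$ be the norm in which $\phi$ is bounded. For $A\subseteq[m]\setminus\{i\}$, write $\mathbb E_A=\mathbb E[\,\cdot\mid z_i,z_A]$. By independence of the sample points,

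$$\mathbb E_AG_i=\sum_w\big(\mathbb P[W=w\mid z_A,z_i]-\mathbb P[W=w\mid z_A]\big)\phi(w,z_i).$$

Pinsker's inequality gives $\mathbb E\|\mathbb E_AG_i\|^2\le2B^2I(W;z_i\mid z_A)$.

Order $[m]$ uniformly at random, independently of everything else, and let $A_i$ be the set of predecessors of $i$. Put $a_i=\mathbb E\|\mathbb E_{A_i}G_i\|^2$, averaging over the order too. The chain rule, applied to each order, yields

$$\sum_ia_i\le2B^2I(W;S).$$

By Cauchy–Schwarz, $\frac1m\sum_i\sqrt{ma_i}\le B\sqrt{2I(W;S)}$. It therefore suffices to prove

$$|\mathbb E\langle G_i,F_i\rangle|\le\sigma\sqrt{ma_i}\ \text{ in case (a)},\qquad|\mathbb E\langle G_i,F_i\rangle|\le\gamma\sqrt{\kappa ma_i}\ \text{ in case (b)}.\tag{5}$$

### B.3 Mean-square stability

Conditionally on $z_i$, take the Hoeffding decompositions $F_i=\sum_JF_{i,J}$ and $G_i=\sum_JG_{i,J}$ over $J\subseteq[m]\setminus\{i\}$. Components with different indices are orthogonal, $\mathbb E_AG_i=\sum_{J\subseteq A}G_{i,J}$, and $F_{i,\emptyset}=0$. Since $\mathbb P[J\subseteq A_i]=1/(|J|+1)$,

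$$a_i=\sum_J\frac{\mathbb E\|G_{i,J}\|_2^2}{|J|+1}.$$

Let $F_i^l$ be $F_i$ with $z_l$ resampled. Then

$$\sum_J(|J|+1)\,\mathbb E\|F_{i,J}\|_2^2\le2\sum_J|J|\,\mathbb E\|F_{i,J}\|_2^2=\sum_{l\ne i}\mathbb E\|F_i-F_i^l\|_2^2\le m\sigma^2.$$

The last step uses Jensen's inequality and stability for the sample $S^i$, for which $z_i$ is a fresh point. Applying Cauchy–Schwarz to $\sum_J\mathbb E\langle G_{i,J},F_{i,J}\rangle$ proves (5) in case (a).

### B.4 Uniform stability

Let $A^{(0)}\subset\dots\subset A^{(m-1)}$ be a uniformly random maximal chain of subsets of $[m]\setminus\{i\}$. Put $\nu_k=\mathbb E\|\mathbb E_{A^{(k)}}G_i\|_1^2$. By Jensen's inequality, $\nu_k$ is non-decreasing. The size of $A_i$ is uniform, and $A_i$ is uniform given its size, so $\sum_k\nu_k=ma_i$.

Let $R=\lceil\log_2m\rceil$ and $k_r=\max\{m-2^r,0\}$. Then $F_i=\sum_{r=0}^{R-1}\Delta_r$, where

$$\Delta_r=\mathbb E_{A^{(k_r)}}F_i-\mathbb E_{A^{(k_{r+1})}}F_i.$$

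Condition on the chain, on $z_i$ and on the points indexed by $A^{(k_{r+1})}$. Each coordinate of $\Delta_r$ is then a centered function of at most $2^r$ independent points, with bounded differences $\gamma$. McDiarmid's inequality gives

$$\mathbb P[\|\Delta_r\|_\infty>t]\le2n_e\exp\big(-2t^2/(2^r\gamma^2)\big).$$

Integrating, $\mathbb E\|\Delta_r\|_\infty^2\le2^{r-1}\gamma^2\log(2en_e)$. Moreover, $\mathbb E\langle G_i,\Delta_r\rangle=\mathbb E\langle\mathbb E_{A^{(k_r)}}G_i,\Delta_r\rangle$. Thus

$$|\mathbb E\langle G_i,F_i\rangle|\le\gamma\sqrt{\log(2en_e)}\sum_{r<R}\sqrt{2^{r-1}\nu_{k_r}}\le\gamma\Big(\kappa\sum_{r<R}2^{r-1}\nu_{k_r}\Big)^{1/2}.$$

For $1\le r<R$, the interval $[k_r,k_{r-1})$ contains $2^{r-1}$ integers. These intervals are disjoint and omit $k_0$. By monotonicity, the last sum is at most $\sum_k\nu_k=ma_i$. This proves (5) in case (b). ∎

## Appendix C. Proof of the learning bounds (Corollary 2 and Theorem 6)

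Write $\operatorname{gen}(h)$ for the expected loss minus the empirical loss. Write $\overline{\operatorname{gen}}(h)$ for the same quantity with costs $\bar c$.

**Corollary 2.** For the deferral loss, take $\phi(h,z)=(1_{\mathsf h(x)=n+j})_j$. Then $B=1$ in both norms, and $\operatorname{gen}=\overline{\operatorname{gen}}+\Xi$. Let $h_S^*$ be best in class for the trained experts. Empirical minimization gives

$$\operatorname{Est}(\widehat h)\le\operatorname{gen}(\widehat h)-\operatorname{gen}(h_S^*).$$

By Hoeffding's maximal inequality, each $\overline{\operatorname{gen}}$ term contributes at most $\sqrt{d\log2/(2m)}$ in expectation. Both $\widehat h$ and $h^*_S$ have mutual information at most $d\log2$ with $S$. Theorem 1(a) yields

$$\mathbb E\operatorname{Est}(\widehat h)\le\sqrt{2d\log2/m}+2\sigma\big(2+\sqrt{2d\log2}\big)\le7\sqrt{d(1/m+\sigma^2)}.$$

Under uniform stability, use either $\sigma^2=n_e\gamma^2$ or Theorem 1(b), noting that $\kappa\ge1$. ∎

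**Theorem 6.** For the surrogate loss and the function $\phi$ in (4), $\operatorname{gen}(h)$ equals $\overline{\operatorname{gen}}(h)-\Xi(h)$ plus a term that does not depend on $h$. Therefore

$$\mathcal E_{\mathsf L}(\widehat h_S)-\mathcal E_{\mathsf L}^*(\mathcal H)\le\sup_h\overline{\operatorname{gen}}(h)+\sup_h\big(-\overline{\operatorname{gen}}(h)\big)+\sup_h\Xi(h)+\sup_h\big(-\Xi(h)\big).$$

By symmetrization, each of the first two terms has expectation at most $2\mathfrak R_m^{\bar{\mathsf L}}(\mathcal H)$.

Since $\|\tilde c^S(z)\|_\infty\le1$, restricting either of the last two suprema to an $\epsilon$-cover loses at most $2\epsilon$. Apply Theorem 1(a) to the maximizer in the cover, whose mutual information with $S$ is at most $\log N_\epsilon$. Finally, apply (1) for each $S$, and use the concavity and monotonicity of $\Gamma$. ∎

## Appendix D. Proof of the lower bounds

### D.1 Two indistinguishable scenarios

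Let $U$ be a finite set with distribution $\mu$, and let $\mathbb G$ be a finite abelian group. Suppose that each $u\in U$ has an element $v_u\in\mathbb G$ and a function $\psi_u\colon\mathbb G\to[-1,1]$ such that

$$\psi_u(w+v_u)=-\psi_u(w)\quad\text{for all }w\in\mathbb G.\tag{6}$$

Each pair $(\chi,w)\in\{\pm1\}^U\times\mathbb G$ defines a training rule. Given any sample of pairs $(u_i,\tau_i)\in U\times\{\pm1\}$, it forms the set $T=\{u_i:\tau_i\ne\chi(u_i)\}$ and returns

$$f^S(u)=\chi(u)\,\psi_u\Big(w+\sum_{u'\in T\setminus\{u\}}v_{u'}\Big).\tag{7}$$

The value $f^S(u_i)$ does not change if the $i$th point is deleted.

Draw $\chi$, $w$ and a sign $s$ independently and uniformly. The *true sign* of $u$ is $s\chi(u)$. Draw $u_1,\dots,u_m$ independently from $\mu$ and give them their true signs. Call all other elements of $U$ *unseen*. Let $w'=w+\sum_{u\in T}v_u$, and let $\chi'$ be $\chi$ with its signs reversed on $T$.

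**Lemma 8.**

1. *The variables $s,\chi',w'$ are uniform. Together with $(u_1,\dots,u_m)$, they are mutually independent.*
2. *The tuple $V=(u_1,\dots,u_m,\chi',w')$ determines the sample and the function $f^S$.*
3. *An unseen $u$ has true sign $\tau=s\chi'(u)$, and $\tau f^S(u)=s\psi_u(w')$.*

*Proof.* If $s=1$, then $T$ is empty. If $s=-1$, then $T=\{u_1,\dots,u_m\}$. Given $s$ and the $u_i$, the map $(\chi,w)\mapsto(\chi',w')$ is therefore a bijection, which proves the first claim.

In both cases $\tau_i=\chi'(u_i)$. By (6), $f^S(u)=\chi'(u)\psi_u(w')$ for every $u$. This proves the second claim. The third follows because $\chi'=\chi$ at unseen points. ∎

Below, we bound the estimation error on average over $(\chi,w,s)$. Some fixed triple then attains the bound, and it specifies a distribution and a deterministic training algorithm.

### D.2 Zero-one costs (Theorem 3(b))

It suffices to prove the two terms of (3) separately and use the construction for the larger one.

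For the first term, take constant experts and let $\mathcal H$ realize all labelings of $d$ points. The problem is then binary classification. It is classical that every learner has expected excess error $\Omega(\min\{1,\sqrt{d/m}\})$ for some distribution on these points (see Devroye and Lugosi, 1995).

For the second term, assume $\beta>0$ and put $p=\min\{1,\frac12\sqrt{dn_e\beta}\}$.

**Construction.** Let $\mathcal X=U=\{0,\dots,d\}\times[n_e]\times[N]$, with $N$ large, and let the label be the true sign. For $u=(k,j,r)$, call $k$ its *bucket*. Under $\mu$, the three coordinates are independent, and $j$ and $r$ are uniform. Bucket $0$ has mass $1-p$ and every other bucket has mass $p/d$. The seen points have total mass at most $m/N$.

Take $\mathbb G=\mathbb Z_2^{\{0,\dots,d\}}$, $v_u=e_k$ and $\psi_u(w)=(-1)^{w_k}$. These satisfy (6). Expert $j$ predicts $f^S(u)$ on its *region* $\{(k,j,r):k\ge1\}$, and predicts $+1$ elsewhere.

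For $K\subseteq[d]$, let $h_K$ defer $(k,j,r)$ to expert $j$ if $k\in K$, and predict $+1$ otherwise. These $2^d$ hypotheses are linear in one-hot features. Indeed, list the class $+1$ first, give both classes score $0$, and give expert $j'$ the score $1_{k\in K}+1_{j=j'}-3/2$.

**Stability.** Replacing $u_i$ by $u_i'$ can change the prediction of expert $j$ at $u$ only if $u$ is in its region and one of $u_i,u_i'$ is a different point of the same bucket. For a fresh $u$, this has probability at most $(p/n_e)(2p/d)\le\beta/2$. For $u=u_i$, only $u_i'$ can cause a change, so the same bound holds. This is true for every $(\chi,w,s)$.

**The learner.** Condition on $V$ and on the learner's randomness. At an unseen point, the label output by the system is then fixed, whether or not it defers. The true label $s\chi'(u)$ is uniform by Lemma 8. The learner's expected loss is thus at least $\frac12(1-m/N)$.

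**The comparator.** Take $K=\{k\in[d]:s(-1)^{w'_k}=1\}$. By Lemma 8, $h_K$ is correct at unseen points of the buckets in $K$, and each $k\ge1$ belongs to $K$ with probability $1/2$. At other unseen points it errs with probability $1/2$, since $\chi'$ is independent of $(s,w')$. Its expected loss is at most $\frac12-\frac p4+\frac mN$.

For large $N$, we conclude that

$$\mathbb E\operatorname{Est}(\widehat h)\ge\frac p4-\frac{2m}N\ge\frac p5\ge\frac1{10}\min\big\{1,\sqrt{dn_e\beta}\big\}.\qquad∎$$

### D.3 A known training algorithm (Theorem 4)

The first construction in D.2 already uses a fixed algorithm. We modify the second.

For each $m$-element set $P\subseteq U$, let $o_P\in\{\pm1\}^{[n_e]\times U}$ be the table of predictions of the experts of D.2, trained on $P$ with its true labels. Independently for each $P$, draw tables $(\rho_{u,P})_{u\in P}$ uniformly, subject to their entrywise product being $o_P$. Any proper subfamily of these tables is independent and uniform.

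Attach the tag $\rho_u=(\rho_{u,P})_{P\ni u}$ to the input $u$. The new input space consists of all pairs of an element of $U$ and a possible tag. Each realization of $(\chi,w,s,\rho)$ defines a distribution: draw $u\sim\mu$, and output the input $(u,\rho_u)$ with label $s\chi(u)$. The hypotheses $h_K$ ignore tags.

The training algorithm is as follows. If $u_1,\dots,u_m$ are distinct, it multiplies their tables for $P=\{u_1,\dots,u_m\}$ and returns the experts described by the product. Otherwise, it returns constant experts. This algorithm does not depend on $(\chi,w,s,\rho)$.

Under each of the distributions, the algorithm agrees with that of D.2 unless an input is repeated. It is therefore $(\beta/2+m^2/N)$-stable, and hence $\beta$-stable for large $N$.

A learner in D.2 can simulate the observed tags exactly. For $P\ne\{u_1,\dots,u_m\}$, at least one table is unobserved, so the observed ones are independent and uniform. For $P=\{u_1,\dots,u_m\}$, they are uniform subject to their product being the table of the trained experts, which that learner knows.

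Hence every learner for the tagged problem with outputs in $\mathcal H$ yields a randomized learner in D.2. Their estimation errors lie in $[0,1]$ and agree unless an input is repeated. The average estimation error is thus at least $p/4-2m/N-m^2/N$, which is at least $p/5$ for large $N$. Some realization of $(\chi,w,s,\rho)$ attains this average. ∎

### D.4 Uniformly stable costs (Theorem 5)

**Parameters.** Let $q\ge2$ be the largest power of two with $q^2\log_2(2q)\le d$. Put

$$t=\Big\lceil\frac{5\log_2m}{\log_2q}\Big\rceil,\qquad a=\frac12\min\Big\{1,\frac{\gamma q}t\Big\},\qquad\eta=\frac m{q^{t+1}}\le\frac1{2m^4}.$$

Maximality of $q$ gives $12q^2\log_2q>d$, so $q\log_2q\ge\sqrt{d/12}$. Since $q\le m$, we also have $t\le6\log_2m/\log_2q$. Therefore $q/t\ge\sqrt d/(21\log_2m)$, and $a\ge20\lambda$. The assumptions on $d$ and $\gamma$ then give $a\ge1/(15m^{3/2})$. Since $m\ge8$, it follows that $\eta\le a/20$.

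**Construction.** Let $U$ be the set of the $q^{t+1}$ polynomials of degree at most $t$ over $\mathbb F_q$, with $\mu$ uniform. The seen points have mass at most $\eta$.

Let $v_u\in\{0,1\}^{\mathbb F_q\times\mathbb F_q}$ be the indicator of the graph of $u$. Over the integers, $\langle v_u,v_u\rangle=q$, and $0\le\langle v_u,v_{u'}\rangle\le t$ for $u\ne u'$. Take

$$\mathbb G=\mathbb Z_{2q}^{\mathbb F_q\times\mathbb F_q},\qquad\psi_u(w)=a\cos\big(\pi\langle w,v_u\rangle/q\big).$$

Then (6) holds and $|\mathbb G|\le2^d$. Adding the all-ones vector to $w$ reverses the sign of every $\psi_u$.

Let $\mathcal X=U$ and let the label be the true sign. The expert predicts $+1$ with probability $(1+f^S(u))/2$, so its cost is

$$c^S(u,\tau)=\tfrac12\big(1-\tau f^S(u)\big).\tag{8}$$

Let $\mathcal H=\{h_w:w\in\mathbb G\}$, where $h_w$ defers if $\psi_u(w)>0$ and predicts $+1$ otherwise.

**Stability.** In any sample, replacing one point removes at most one element of $T$ and adds at most one. The element $u$ itself is excluded from the sum in (7). The inner product with $v_u$ therefore changes by a difference of two numbers in $[0,t]$. The cost changes by at most $\pi at/(2q)\le\gamma$.

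**The learner.** By Lemma 8, given $V$ and the learner's randomness, every action at an unseen point has mean cost $1/2$. The learner's expected loss is at least $(1-\eta)/2$.

**The comparator.** The set $\mathcal H$ contains the rule $h^*$ that defers exactly when $s\psi_u(w')>0$. At an unseen point, deferral costs $(1-s\psi_u(w'))/2$, while prediction has mean cost $1/2$ given $(s,w')$.

The inner product $\langle w',v_u\rangle$ is uniform on $\mathbb Z_{2q}$. Since $|\cos|\ge\cos^2$, we get $\mathbb E|\psi_u(w')|\ge a/2$. The mean cost of $h^*$ at an unseen point is thus

$$\frac12-\frac14\mathbb E|\psi_u(w')|\le\frac12-\frac a8.$$

Its expected loss is at most $\frac12-\frac a8+\eta$. Consequently,

$$\mathbb E\operatorname{Est}(\widehat h)\ge\frac a8-\frac{3\eta}2\ge\frac a{20}\ge\lambda.\qquad∎$$

### D.5 A negligible minimizability gap (Theorem 7)

Keep the construction of D.4, but make the sign part of the input: $x=(u,\tau)$, with $\tau=s\chi(u)$ under $\mathcal D$. The label is now an independent fair bit. The cost is still (8), so the algorithm is uniformly $\gamma$-stable.

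A hypothesis is specified by $w\in\mathbb G$ and $b^+,b^-\in\mathbb R^3$. Its score vector is $b^+$ if $\psi_u(w)>0$, and $b^-$ otherwise. In particular, it ignores $\tau$.

**Claim 1.** Every score vector is attainable at every input. Let $\theta$ be the softmax of the scores, so that $\theta_{\mathsf h(x)}\ge1/3$. For any non-negative weights $\xi$ on the three labels, the conditional regret of the weighted loss $\ell_{\rm mae}$ is

$$\max_k\xi_k-\langle\xi,\theta\rangle\ge\tfrac13\big(\max_k\xi_k-\xi_{\mathsf h(x)}\big).$$

Taking $\xi$ to be the conditional label distribution and integrating gives the bound with $\Gamma(t)=3t$.

**Claim 2.** The bounds on $\mathsf L$ and $B$ follow from $0\le\ell_{\rm mae}\le1$. For fixed $w$, the surrogate is affine in the pair of softmax vectors $(\theta^+,\theta^-)$. The loss class therefore lies in the convex hull of at most $9\cdot2^d$ functions with values in $[0,2]$. After subtracting $1$, Massart's lemma gives

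$$\mathfrak R_m^{\mathsf L}(\mathcal H)\le\sqrt{2\log(9\cdot2^d)/m}\le\sqrt{2d/m},$$

where we used $d\ge8$. The function $\phi$ depends only on $w$ and on $\theta_3^+,\theta_3^-\in(0,1)$. Discretizing these two numbers gives the bound on $N_\epsilon$.

**Claim 3.** Either prediction now has conditional cost exactly $1/2$. The action of a learner with outputs in $\mathcal H$ depends on the input only through $u$, and is independent of $s$ given $V$. The set $\mathcal H$ contains a hypothesis with the decisions of $h^*$. The computation in D.4 thus gives $\mathbb E\operatorname{Est}(\widehat h)\ge\lambda$ again.

The conditional regret of the surrogate is $\max_k\xi_k-\langle\xi,\theta\rangle\le1$, with $\xi=(\frac12,\frac12,1-c^S(x))$. At every unseen point, $h^*$ selects a largest coordinate of $\xi$. Let $\theta^+$ and $\theta^-$ tend to the vertices that represent the decisions of $h^*$. The conditional regret then tends to zero at all unseen points. Hence $\mathcal M_{\mathsf L}(\mathcal H)\le\eta\le m^{-4}$, for every $(\chi,w,s)$ and every sample in the support. ∎
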